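# SHARP LOWER BOUNDS ON THE DEGENERACY OF CONIC REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard second-order characterizations of full stability and strong regularity in conic programming assume constraint nondegeneracy. We ask whether a degenerate program can be rewritten so that this assumption holds, or at least fails by less. Degeneracy is measured by the *defect*, the dimension of the subspace that nondegeneracy requires to be trivial. A reformulation may be nonlinear and arbitrarily large, but it must preserve the KKT conditions at the reference point for all objectives.

We prove that the moment relaxation of an unconstrained polynomial problem has, at every feasible point, the least defect among all its semidefinite reformulations. The same argument shows that a spectrahedron projecting onto the cone of sums of squares has at least the dimension of the cone of Gram matrices, however large its own matrices are. For second-order cone programs whose active constraints satisfy an independence condition, including weighted isotropic total variation models, no second-order cone reformulation lowers the defect. Finally, if a 0/1-polytope of positive dimension is not a Cartesian product, then the least rank of a nondegenerate affine formulation over linear, second-order, or semidefinite cones equals its number of vertices.

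**Key words.** second-order cone programming, semidefinite programming, nondegeneracy, full stability, strong regularity, extended formulations, sums of squares

**AMS subject classifications.** 90C22, 90C31, 14P10, 52B12

## 1. Introduction

We consider conic programs of the form

$$\text{minimize }\ \varphi_0(x)\quad\text{subject to}\quad \Phi(x)\in\mathcal K, \tag{1.1}$$

where $\varphi_0$ and $\Phi$ are $\mathcal C^2$-smooth on $\mathbb R^n$. The cone $\mathcal K$ is a finite product of copies of $\{0\}\subset\mathbb R$, half-lines $\mathbb R_+$, Lorentz cones

$$\mathcal Q_{m+1}=\{(s_0,s_r)\in\mathbb R\times\mathbb R^m\mid s_0\ge\|s_r\|\},\qquad m\ge2,$$

and cones $\mathbb S^m_+$ of positive semidefinite matrices. We call (1.1) a *second-order cone program* (SOCP) if there are no matrix factors, and a *semidefinite program* (SDP) in general. The *defect* of a feasible point $\bar x$ is

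$$\operatorname{def}(\bar x):=\dim\big(\operatorname{span}N_{\mathcal K}(\Phi(\bar x))\cap\ker\nabla\Phi(\bar x)^*\big). \tag{1.2}$$

The point is *nondegenerate* if its defect is zero.

For SOCPs, Mordukhovich, Outrata, and Sarabi [17] identified the subspace in (1.2) with the one appearing in the second-order qualification condition of variational analysis. At nondegenerate local minimizers they proved that full stability, the strong second-order sufficient condition, and strong regularity of the KKT system are equivalent; see also [6]. They singled out the removal of nondegeneracy as a main open issue. Tilt stability has since been studied without it [3], but primal-dual stability requires a condition of this type [4, 7, 12].

Nondegeneracy, however, is a property of the description of the feasible set, and one may hope to obtain it by changing the description. Facial reduction does this for Slater's condition in affine programs [8]. The degenerate example in [17, Example 5.5] is, at its nominal parameter, the inequality $x\le1$ written twice. Less obvious degeneracies can also disappear. Every polytope is an image of a simplex, and the degenerate system $\|x_1\|\le\tau$, $\|x_2\|\le\tau$ with $x_1,x_2\in\mathbb R^2$ describes a linear image of $\mathbb S^4_+$. If such remodeling were always possible, nondegeneracy would be only a normalization.

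We show that it is not, and we find the least possible defect for several basic classes of models. We allow additional variables, nonlinear constraints, and any number of cones of any size. In the first three results below, the only requirement is that the reformulation be *faithful*: for every objective, the new reference point is a KKT point exactly when the old one is.

1. **SOCPs.** Suppose that the active scalar constraints are independent, and that the Lorentz constraints at their vertices can be moved along the boundaries of their cones pairwise independently while all active constraints remain active. Then no SOCP reformulation lowers the defect (Theorem 4.1). This applies at every feasible point of weighted isotropic total variation models.

2. **SDPs.** Suppose that the linearization of a single matrix inequality, restricted to its kernel, contains a spanning curve of rank-one matrices. Then no SDP reformulation lowers the defect (Theorem 5.3). This applies at every feasible point of unconstrained moment relaxations. The same argument proves that Gram matrices represent sums of squares with the fewest possible variables (Theorem 5.2).

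3. **Polyhedra, locally.** Here the defect can be lowered at the expense of size, and Theorem 6.1 gives a nearly sharp tradeoff.

4. **0/1-polytopes, globally.** Unless the polytope is a Cartesian product, no nondegenerate affine formulation has smaller rank than the one that lists all vertices (Theorem 6.2).

The closest earlier work is that of Kaibel and Walter [15] on nondegenerate *linear* extended formulations. They proved exponential lower bounds for several families of 0/1-polytopes. Theorem 6.2 gives the exact value for every 0/1-polytope that is not a product, and it allows nonpolyhedral cones.

The first two results need a different kind of estimate from the usual ones for conic lifts. The theorems of Fawzi [9], Averkov [2], and Saunderson [20] bound the order of the matrix blocks, whereas we must bound the number of variables when the blocks are unrestricted. Variables can sometimes be traded for size: the nuclear norm ball is a spectrahedron, described by exponentially large matrices [21]. A nonexposed face shows that at least one auxiliary variable is needed [18], but we know of no earlier result giving the exact number for sums of squares. Our proofs use the factorization principle of Gouveia, Parrilo, and Thomas [13], the use of Lorentz complementarity in [9], and the rescaling at a generic point used by Scheiderer [22] and Fawzi [10] to prove nonrepresentability.

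Section 2 collects the tools, and section 3 relates reformulations to cones of multipliers. Sections 4, 5, and 6 treat second-order cone, semidefinite, and polyhedral systems. Section 7 discusses the limits of the results.

For a cone $C$ we write $C^+:=\{v\mid\langle v,c\rangle\ge0\text{ for all }c\in C\}$. Matrices carry the trace inner product. The *rank* of a product cone is the sum of the ranks of its factors, which are $0,1,2,m$ for $\{0\},\mathbb R_+,\mathcal Q_{m+1},\mathbb S^m_+$, respectively.

## 2. Tools of convex and semialgebraic geometry

We use the following standard facts [5].

- **(S1)** A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.
- **(S2)** Finitely many semialgebraic mappings on a nonempty open set are analytic on some open ball in that set. The ball can be chosen so that each mapping vanishes on it either identically or nowhere.
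- **(S3)** A semialgebraic function of $\varepsilon>0$ is $O(\varepsilon^{-\kappa})$ as $\varepsilon\downarrow0$, for some integer $\kappa\ge0$.

A mapping or manifold is *Nash* if it is analytic and semialgebraic. Every point of an $e$-dimensional Nash manifold has arbitrarily small neighborhoods that are Nash diffeomorphic to $\mathbb R^e$.

A *slice* in a Euclidean space $\mathbb E$ is a cone

$$S=\{s\in\mathbb E\mid L_\alpha s\in K_\alpha\ \text{ for all }\alpha\}, \tag{2.1}$$

where the finitely many mappings $L_\alpha$ are linear and each $K_\alpha$ is a half-line, a Lorentz cone, or a semidefinite cone. It is a *Lorentz slice* if no semidefinite cone occurs. The rank of the description (2.1) is that of $\prod_\alpha K_\alpha$. The next lemma is a parametrized form of the factorization in [13].

**LEMMA 2.1 (analytic certificates of nonnegativity).** *Let $S$ be a slice that spans $\mathbb E$.*

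(i) *Without increasing the rank or introducing semidefinite cones, one can choose* (2.1) *so that*
$$\operatorname{int}S=\{s\mid L_\alpha s\in\operatorname{int}K_\alpha\text{ for all }\alpha\}.$$

(ii) *Fix such a description. Let $\ell_t$ be linear functionals that are nonnegative on $S$ and depend semialgebraically on $t$ in a nonempty open set. Then on some open ball there are Nash mappings $t\mapsto y_\alpha(t)\in K_\alpha$ such that*
$$\ell_t(s)=\sum_\alpha\langle y_\alpha(t),L_\alpha s\rangle\qquad\text{for all }s\in\mathbb E.$$

*Proof.* Take $s_1\in\operatorname{int}S$, and let $F_\alpha$ be the face of $K_\alpha$ that has $L_\alpha s_1$ in its relative interior. For $s\in S$ and small $\varepsilon>0$ we have $s_1-\varepsilon s\in S$, and hence $L_\alpha s\in F_\alpha$. Thus $L_\alpha\mathbb E\subset\operatorname{span}F_\alpha$.

Replace each $K_\alpha$ by $F_\alpha$, regarded as a cone in its span, and discard the zero faces. The remaining faces are cones of the permitted kinds, and $s_1$ is strictly feasible. Every $s\in\operatorname{int}S$ is then strictly feasible, because $s-\varepsilon s_1\in S$ for small $\varepsilon$. The opposite inclusion in (i) is obvious.

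Strict feasibility and self-duality give $S^+=\sum_\alpha L_\alpha^*K_\alpha$ by [19, Corollary 16.3.2]. Now (ii) follows from (S1) and (S2). ∎

For a description of rank at most $r$ as in Lemma 2.1(i), put

$$h(s):=\prod_\alpha\det(L_\alpha s). \tag{2.2}$$

Here $\det$ is the identity on $\mathbb R_+$, is $s_0^2-\|s_r\|^2$ on a Lorentz cone, and has its usual meaning for matrices. The polynomial $h$ is homogeneous of degree at most $r$, positive on $\operatorname{int}S$, and zero on $\operatorname{bd}S$. By the standard properties of logarithmic barriers, $\log h$ is concave on $\operatorname{int}S$ and

$$\langle\nabla\log h(s),s-s'\rangle\le r\qquad\text{for }s\in\operatorname{int}S,\ s'\in S. \tag{2.3}$$

**LEMMA 2.2 (spanning curves).** *Let $V$ be a finite-dimensional space of Nash functions on a connected Nash manifold $M$, and let $O\subset M$ be nonempty and open. Then there is a Nash curve $\gamma\colon\mathbb R\to O$ such that $f\circ\gamma\not\equiv0$ for every nonzero $f\in V$.*

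*Proof.* Take a Nash chart $\mathbb R^e\to O$. By analyticity, no nonzero $f\in V$ vanishes on its whole image. Since $V$ is finite-dimensional, the same is true for some finite subset of the image. Pass a polynomial curve in $\mathbb R^e$ through the corresponding points. ∎

## 3. Reformulations and their multiplier cones

Fix a feasible point $\bar x$ of (1.1), and put

$$\mathcal F:=-N_{\mathcal K}(\Phi(\bar x)),\qquad \mathcal N:=\nabla\Phi(\bar x)^*\mathcal F,\qquad \mathcal T:=\mathcal N^+.$$

Thus $\bar x$ is a KKT point exactly when $\nabla\varphi_0(\bar x)\in\mathcal N$, and $\mathcal T$ is the linearized feasible cone. Computing $\mathcal F$ factor by factor gives

$$\mathcal N=\sum_{i\in I_0}\mathbb Ra_i+\sum_{i\in I_+}\mathbb R_+a_i+\sum_{j\in J}A_j^*K_j. \tag{3.1}$$

The terms arise as follows.

- An equation or an active scalar inequality contributes its gradient $a_i$.
- A Lorentz constraint at a nonzero boundary point contributes $a_i=\nabla(\Phi^i_0-\|\Phi^i_r\|)(\bar x)$, with $i\in I_+$.
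- A Lorentz constraint at the vertex contributes $A_j=\nabla\Phi^j(\bar x)$ and $K_j=\mathcal Q_{m_j+1}$.
- A matrix inequality with a kernel of dimension $k\ge1$ contributes $K_j=\mathbb S^k_+$ and $A_jw=E^T(\nabla\Phi^j(\bar x)w)E$, where the columns of $E$ form a basis of $\ker\Phi^j(\bar x)$.

Let $I:=I_0\cup I_+$. For $I'\subset I$ and $J'\subset J$, define

$$\mathcal L(I',J'):=\operatorname{span}\{a_i\mid i\in I'\}+\sum_{j\in J'}\operatorname{rge}A_j^*,$$

$$\operatorname{def}(I',J'):=|I'|+\sum_{j\in J'}\dim K_j-\dim\mathcal L(I',J'). \tag{3.2}$$

This is the defect of the corresponding subsystem. In particular, $\operatorname{def}(I,J)=\operatorname{def}(\bar x)$.

**DEFINITION 3.1 (faithful reformulations).** *A reformulation of* (1.1) *at $\bar x$ is a program*

$$\text{minimize }\ \varphi_0(\pi(u))\quad\text{subject to}\quad\Psi(u)\in\mathcal K', \tag{3.3}$$

*together with a feasible point $\bar u$ such that $\pi(\bar u)=\bar x$. Here $\pi$ and $\Psi$ are $\mathcal C^2$-smooth and independent of $\varphi_0$, and $\mathcal K'$ is a product cone as in* (1.1). *Put $\mathcal F':=-N_{\mathcal K'}(\Psi(\bar u))$ and*

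$$\Lambda(v):=\{\mu\in\mathcal F'\mid\nabla\Psi(\bar u)^*\mu=\nabla\pi(\bar u)^*v\}.$$

*The reformulation is* faithful *if $\Lambda(v)\ne\emptyset$ holds exactly for $v\in\mathcal N$. Its defect is the defect of $\bar u$ in* (3.3).

The set $\Lambda(v)$ consists of the Lagrange multipliers of (3.3) when $\nabla\varphi_0(\bar x)=v$. Some requirement like faithfulness is necessary. For instance, replacing a system of equations by the sum of their squares makes the defect one, but destroys the multipliers. The usual reformulations are faithful, as the next statement shows.

**PROPOSITION 3.2 (sufficient conditions for faithfulness).** *Let $\Gamma$ and $\Gamma'$ be the feasible sets of* (1.1) *and* (3.3), *with $\pi(\Gamma')\subset\Gamma$. Assume the Robinson constraint qualification at $\bar x$ and at $\bar u$. Then the reformulation is faithful in each of the following cases.*

(a) *$\Gamma'$ is convex, $\pi$ is affine, and $\pi(\Gamma')=\Gamma$.*

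(b) *For some $c>0$, every $x\in\Gamma$ near $\bar x$ equals $\pi(u)$ for a point $u\in\Gamma'$ with $\|u-\bar u\|\le c\|x-\bar x\|$.*

*Proof.* Under the Robinson qualification, $\mathcal N=T_\Gamma(\bar x)^+$, and $\Lambda(v)\ne\emptyset$ is equivalent to $\nabla\pi(\bar u)^*v\in T_{\Gamma'}(\bar u)^+$; see [7]. In case (a), both conditions on $v$ say that $\bar x$ minimizes $\langle v,\cdot\rangle$ on $\Gamma$. In case (b), passing to limits of bounded difference quotients gives $T_\Gamma(\bar x)=\nabla\pi(\bar u)T_{\Gamma'}(\bar u)$, so the two conditions again agree. ∎

Condition (b) is natural when a reformulation is meant to preserve stability. It holds if $\pi\colon\Gamma'\to\Gamma$ is open at $\bar u$ and $\|\pi(u)-\bar x\|^2$ grows quadratically on $\Gamma'$ near $\bar u$.

**LEMMA 3.3 (the multiplier cone).** *For a faithful reformulation, put*

$$S:=\{(v,\mu)\mid\mu\in\Lambda(v)\},\qquad\mathbb E:=\operatorname{span}S.$$

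*Let $P\colon\mathbb E\to\mathbb R^n$ be the projection $P(v,\mu)=v$, and let $\nu:=\dim\ker P$. Then the following hold.*

(i) *$S$ is a slice of rank at most that of $\mathcal K'$, and $PS=\mathcal N$. If* (3.3) *is an SOCP, then $S$ is a Lorentz slice.*

(ii) *$\dim\Lambda(v)=\nu$ for every $v\in\operatorname{ri}\mathcal N$.*

(iii) *The defect of the reformulation is at least $\nu$.*

*Proof.* The cone $\mathcal F'$ is a product of lines and of faces of the factors of $\mathcal K'$. Together with faithfulness, this gives (i).

Since $P(\operatorname{ri}S)=\operatorname{ri}\mathcal N$, the fiber over $v\in\operatorname{ri}\mathcal N$ meets the interior of $S$ in $\mathbb E$. Its dimension is therefore $\dim\ker P$, which proves (ii).

Finally, $(0,\mu)\in\mathbb E$ implies $\mu\in\operatorname{span}\mathcal F'\cap\ker\nabla\Psi(\bar u)^*$, which proves (iii). ∎

We call $\nu$ the *multiplier dimension* of the reformulation. For (1.1) itself it equals $\operatorname{def}(\bar x)$. Hence a bound $\nu\ge\operatorname{def}(\bar x)$ over a class of reformulations means that (1.1) is least degenerate in that class.

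Strong regularity implies nondegeneracy [7, Theorem 5.24]. Thus, when $\nu>0$, the KKT system of (3.3) is not strongly regular at $\bar u$ for any objective.

## 4. Least degeneracy of second-order cone programs

The following theorem shows that Lorentz constraints that move independently cannot share multipliers in any SOCP reformulation.

**THEOREM 4.1 (lower bound for SOCP reformulations).** *Let $I'\subset I$ and $J'\subset J$, where the vectors $a_i$, $i\in I'$, are linearly independent and $K_j=\mathcal Q_{m_j+1}$ for $j\in J'$. Suppose that there is a continuous semialgebraic mapping $w\colon O\to\mathcal T$ on a nonempty open set $O\subset\mathbb R^e$ such that*

$$\langle a_i,w(t)\rangle=0\quad(i\in I'),\qquad A_jw(t)=\rho_j(t)\big(1,\omega_j(t)\big)\quad(j\in J'),$$

*with $\rho_j(t)>0$ and $\|\omega_j(t)\|=1$. Assume that each $\omega_j$ is an open mapping into its unit sphere, and that $(\omega_j,\omega_k)$ is an open mapping into the product of the two spheres whenever $j\ne k$.*

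*Then every faithful SOCP reformulation satisfies $\nu\ge\operatorname{def}(I',J')$. In particular, if $I'=I$ and $J'=J$, then no such reformulation has defect smaller than $\operatorname{def}(\bar x)$.*

*Proof.* Take $S,\mathbb E,P$ from Lemma 3.3. We proceed in four steps.

*Step 1: Certificates.* By (S1), choose semialgebraic mappings $s_j$ from the unit spheres into $S$ with

$$Ps_j(\omega)=A_j^*(1,-\omega).$$

Choose also $s^i\in S$ with $Ps^i=a_i$ for $i\in I'$.

The functionals $s\mapsto\langle Ps,w(t)\rangle$ are nonnegative on $S$. Lemma 2.1 gives a ball $O'\subset O$ on which

$$\langle Ps,w(t)\rangle=\sum_\alpha\langle y_\alpha(t),L_\alpha s\rangle. \tag{4.1}$$

Here each $K_\alpha$ is a half-line or a Lorentz cone, and every term is nonnegative for $s\in S$.

By (S2), shrink $O'$ so that each of the mappings $y_\alpha$ and $L_\alpha s_j(\omega_j(\cdot))$ vanishes identically or nowhere. Omit from the sum the indices with $y_\alpha\equiv0$. Put $\Omega_j:=\omega_j(O')$, which is open in its sphere. Then (4.1) gives

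$$\rho_j(t)\big(1-\langle\omega,\omega_j(t)\rangle\big)=\sum_\alpha\langle y_\alpha(t),L_\alpha s_j(\omega)\rangle,\qquad t\in O',\ \omega\in\Omega_j. \tag{4.2}$$

When $\omega=\omega_j(t)$, the left side is zero, so every term on the right is zero.

*Step 2: A moving cone serves at most one constraint.* Call $\alpha$ *moving* if the analytic mapping $\beta_\alpha:=y_\alpha/\|y_\alpha\|$ is not constant. Only Lorentz factors can be moving. Say that $\alpha$ *serves* $j$ if $L_\alpha s_j\ne0$ on $\Omega_j$.

Two nonzero orthogonal vectors of a Lorentz cone are, up to a positive factor, images of each other under $R(s_0,s_r):=(s_0,-s_r)$. Hence, if a moving index $\alpha$ serves $j$, then

$$\beta_\alpha(t)=\frac{RL_\alpha s_j(\omega_j(t))}{\|L_\alpha s_j(\omega_j(t))\|},$$

which depends only on $\omega_j(t)$.

Suppose that $\alpha$ also serves $k\ne j$. Then $\beta_\alpha=\phi\circ\omega_j=\psi\circ\omega_k$ for some mappings $\phi$ and $\psi$. The image of $O'$ under $(\omega_j,\omega_k)$ contains a product $U_j\times U_k$ of nonempty open sets. On this product $\phi(\omega)=\psi(\omega')$, so both mappings are constant there. Thus $\beta_\alpha$ is constant on a nonempty open set, and hence on $O'$. This is a contradiction.

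*Step 3: Separation of the constraints.* Let $\mathcal A_j$ be the set of moving indices that serve $j$. Define a linear mapping from $\mathbb E$ to the functions on $O'$ by

$$(T_js)(t):=\sum_{\alpha\in\mathcal A_j}\langle y_\alpha(t),L_\alpha s\rangle.$$

Fix $\omega\in\Omega_j$. A nonmoving term in (4.2) vanishes at any $t$ with $\omega_j(t)=\omega$, and therefore at all $t$. The terms that do not serve $j$ vanish as well. Together with Step 2, this yields

$$T_js_j(\omega)=\rho_j(\cdot)\big(1-\langle\omega,\omega_j(\cdot)\rangle\big),\qquad T_ks_j(\omega)=0\quad(k\ne j). \tag{4.3}$$

For $s=s^i$, all terms of (4.1) vanish identically. Hence $T_js^i=0$.

*Step 4: Counting dimensions.* Since $m_j\ge2$, the set $\Omega_j$ lies in no affine hyperplane. Therefore both $\{(1,-\omega)\mid\omega\in\Omega_j\}$ and $\{(1,\omega_j(t))\mid t\in O'\}$ span $\mathbb R^{m_j+1}$. It follows that the functions $T_js_j(\omega)$, $\omega\in\Omega_j$, span a space of dimension $m_j+1$.

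Let $\mathbb E'$ be the span of all $s^i$ and all $s_j(\omega)$ with $\omega\in\Omega_j$. By (4.3), the mapping $(T_j)_{j\in J'}$ has rank $\sum_j(m_j+1)$ on $\mathbb E'$. Its kernel contains the linearly independent vectors $s^i$. Hence

$$\dim\mathbb E'\ge|I'|+\sum_{j\in J'}(m_j+1).$$

Since $P\mathbb E'\subset\mathcal L(I',J')$, formula (3.2) gives $\dim\ker P\ge\operatorname{def}(I',J')$. ∎

Our first application concerns the constraint system used to minimize weighted sums of Euclidean norms.

**COROLLARY 4.2 (weighted sums of norms).** *Consider the system*

$$\|D_jx-c_j\|\le\tau_j,\qquad j=1,\dots,q, \tag{4.4}$$

*in the variables $(x,\tau_1,\dots,\tau_q)$, where $q\ge2$ and $D_j$ has $m_j\ge2$ rows. Suppose that $(D_j,D_k)$ is surjective whenever $j\ne k$. At any feasible point, let $J$ index the constraints at their vertices. Then the least defect of a faithful SOCP reformulation is*

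$$\sum_{j\in J}m_j-\operatorname{rank}\,(D_j)_{j\in J},$$

*and* (4.4) *attains it.*

*Proof.* A constraint at a nonzero boundary point has $a_i=(-D_i^*g_i,e_i)$, where $g_i$ is a unit vector. These vectors are independent. In a linear relation among the active constraints, all coefficients of the variables $\tau_j$ must vanish. The defect of (4.4) is therefore the displayed number.

On the open set $\{t\mid D_jt\ne0\text{ for all }j\}$, define $w(t)=(t,\theta(t))$. Here $\theta_j=\|D_jt\|$ for $j\in J$, $\theta_i=\langle g_i,D_it\rangle$ for $i\in I$, and the other components are zero. Then $\omega_j(t)=D_jt/\|D_jt\|$, and surjectivity gives the openness required in Theorem 4.1. ∎

For isotropic total variation on a periodic $N\times N$ grid with $N\ge3$, the operator $D_j$ consists of the two forward differences at pixel $j$. The four edges belonging to two pixels contain no cycle, so Corollary 4.2 applies. At a constant image with $\tau=0$, the least defect is $N^2+1$.

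The openness assumptions also hold for almost all data in a range of dimensions.

**COROLLARY 4.3 (generic data).** *Let $\mathcal K=\prod_{j=1}^q\mathcal Q_{m_j+1}\subset\mathbb R^l$ with $q\ge2$, and assume that*

$$q+m_j+m_k-1\le n\le l\qquad\text{for all }j\ne k.$$

*Put $B:=\prod_j(\operatorname{bd}\mathcal Q_{m_j+1}\setminus\{0\})$. Almost every $l\times n$ matrix $A$ has the following property. If $\Phi(\bar x)=0$, $\nabla\Phi(\bar x)=A$, and $A^{-1}(B)\ne\emptyset$, then the least defect of a faithful SOCP reformulation is $l-n$. The condition $A^{-1}(B)\ne\emptyset$ holds on a nonempty open set of matrices.*

*Proof.* The set $B$ is a Nash manifold of codimension $q$, and $(A,w)\mapsto Aw$ is a submersion where $w\ne0$. Hence $\mathcal I:=\{(A,w)\mid Aw\in B\}$ is a manifold of dimension $ln+n-q$. By Sard's theorem, for almost every $A$ the set $A^{-1}(B)$ is empty or a manifold of dimension $n-q$.

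For $z\in B$ and $j\ne k$, let $G_{jk}(z)$ be the derivative of

$$z\mapsto\Big((z^i_0-\|z^i_r\|)_{i=1}^q,\ \frac{z^j_r}{\|z^j_r\|},\ \frac{z^k_r}{\|z^k_r\|}\Big).$$

It maps onto a tangent space of dimension $q+m_j+m_k-2\le n-1$. Call $(A,w)\in\mathcal I$ *good* if every $G_{jk}(Aw)A$ also maps onto that space.

With $w$ and $Aw$ fixed, the restriction of $A$ to $w^\perp$ is arbitrary. The good pairs are therefore dense in $\mathcal I$. The other pairs form a semialgebraic set of smaller dimension, whose fiber over almost every $A$ has dimension less than $n-q$.

Thus, for almost every $A$, a nonempty $A^{-1}(B)$ contains a good point. Near that point all pairs $(\omega_j,\omega_k)$ are submersions on $A^{-1}(B)$, and Theorem 4.1 applies to a Nash chart. Almost every $A$ has rank $n$, so $\operatorname{def}(\bar x)=l-n$. Finally, at a good pair $A$ is transversal to $B$, so the intersection persists for nearby matrices. ∎

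The next example strengthens [17, Example 5.5]. It also shows that Theorem 4.1 must be restricted to SOCP reformulations.

**EXAMPLE 4.4 (full stability with no strongly regular SOCP reformulation).** For $q\ge2$ and $x_j\in\mathbb R^2$, consider

$$\text{minimize }\ \tfrac12\|(\tau,x)\|^2-\langle v,(\tau,x)\rangle\quad\text{subject to}\quad\|x_j+z_j\|\le\tau+\zeta_j,\quad j=1,\dots,q,$$

with parameters $(v,z,\zeta)$ near zero. For fixed $\tau$, the optimal $x_j+z_j$ is the projection of $v_j+z_j$ onto the disk of radius $\tau+\zeta_j$. The optimal $\tau$ minimizes

$$\tfrac12(\tau-v_0)^2+\tfrac12\sum_j\big(\|v_j+z_j\|-\zeta_j-\tau\big)_+^2\quad\text{over }\tau\ge\max_j(-\zeta_j).$$

The derivative of this function is strongly increasing in $\tau$ and Lipschitz in the parameters. Hence the solution and the optimal value are locally Lipschitz, and the origin is fully stable.

At the nominal parameters the defect of the origin is $3q-(2q+1)=q-1$. Theorem 4.1 applies with $\tau=1$ and $x_j=(t_j,\sqrt{1-t_j^2})$. So every faithful SOCP reformulation has defect at least $q-1$, and none is strongly regular.

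Now identify $\mathcal Q_3$ with $\mathbb S^2_+$ so that $\tau$ is the trace. The nominal feasible set consists of the $q$-tuples of positive semidefinite matrices $X_j$ with a common trace $\tau$. It is the image of $\mathbb S^{2^q}_+$ under partial traces, since a tuple with $\tau>0$ comes from $\tau^{1-q}X_1\otimes\dots\otimes X_q$. This SDP reformulation is nondegenerate.

## 5. Least degeneracy of semidefinite programs

Example 4.4 shows that large matrix blocks can absorb degeneracy. We now exhibit degeneracy that no matrix block can absorb. The key lemma recovers a full space of Gram matrices from an arbitrary semidefinite description of squares.

**LEMMA 5.1 (recovery of Gram matrices).** *Let $S$ be a slice spanning $\mathbb E$. Let $\ell_t$ be a semialgebraic family of linear functionals, nonnegative on $S$ and indexed by an open interval. Let $b$ be a Nash curve in $\mathbb R^k$, $k\ge1$, on that interval, with linearly independent components. Suppose that a semialgebraic mapping $c\mapsto s(c)\in S$ satisfies*

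$$\ell_t(s(c))=\langle c,b(t)\rangle^2\qquad\text{for all }c\in\mathbb R^k\text{ and all }t. \tag{5.1}$$

*Then there is a linear mapping $T\colon\mathbb E\to\mathbb S^k$ that maps $\operatorname{span}\{s(c)\mid c\in\mathbb R^k\}$ onto $\mathbb S^k$ and vanishes on*

$$S_0:=\{s\in S\mid\ell_t(s)=0\text{ for all }t\}.$$

*Proof. Step 1: Choice of a base point.* Writing Lorentz constraints as arrow matrices and collecting the blocks, we may assume that $S=\{s\mid L(s)\succeq0\}$. By Lemma 2.1, after reducing this description, on a subinterval we have

$$\ell_t(s)=\operatorname{tr}\big(Y(t)L(s)\big),\qquad Y(t)\succeq0.$$

The mapping $G(t):=Y(t)^{1/2}$ is semialgebraic, so it is analytic on a smaller interval.

The Wronskian of linearly independent analytic functions is not identically zero. Choose a point of the smaller interval where the Wronskian of $b$ is nonzero, and translate it to $t=0$. After an invertible linear change of $b$, and the corresponding change of $c$, we have

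$$b_i(t)=t^{i-1}+O(t^k),\qquad i=1,\dots,k. \tag{5.2}$$

*Step 2: Definition of the mappings.* For small $\varepsilon>0$, define the linear mapping

$$T_\varepsilon(s):=\Big[\operatorname{tr}\big(G(i\varepsilon)L(s)G(j\varepsilon)\big)\Big]_{i,j=1}^k\in\mathbb S^k.$$

For $s\in S$, put $f_s(t):=L(s)^{1/2}G(t)$. Then

$$\|f_s(t)\|^2=\ell_t(s),\qquad T_\varepsilon(s)_{ij}=\langle f_s(i\varepsilon),f_s(j\varepsilon)\rangle. \tag{5.3}$$

In particular, every $T_\varepsilon$ vanishes on $S_0$.

*Step 3: Limits for real-rooted polynomials.* Let $\psi(\tau)=\sum_{i=1}^k\psi_i\tau^{i-1}$ have degree $k-1$ and $k-1$ distinct real roots. Put

$$c_\varepsilon:=(\psi_i\varepsilon^{1-i})_{i=1}^k,\qquad s_\varepsilon:=s(c_\varepsilon),\qquad F_\varepsilon(\tau):=f_{s_\varepsilon}(\varepsilon\tau).$$

By (5.1)–(5.3), uniformly on $[0,k]$,

$$\|F_\varepsilon(\tau)\|=|\psi(\tau)+O(\varepsilon)|. \tag{5.4}$$

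By (S3), $\|L(s_\varepsilon)^{1/2}\|=O(\varepsilon^{-\kappa})$ for some integer $\kappa\ge0$. Consequently,

$$F_\varepsilon^{(\kappa+1)}(\tau)=\varepsilon^{\kappa+1}L(s_\varepsilon)^{1/2}G^{(\kappa+1)}(\varepsilon\tau)=O(\varepsilon)$$

on $[0,k]$. Thus $F_\varepsilon$ differs there by $O(\varepsilon)$ from its Taylor polynomial of order $\kappa$. By (5.4), these Taylor polynomials are bounded in a finite-dimensional space. Every sequence $\varepsilon\downarrow0$ therefore has a subsequence along which $F_\varepsilon$ converges uniformly on $[0,k]$ to a matrix polynomial $F$.

By (5.4), the identity $\|F(\tau)\|^2=\psi(\tau)^2$ holds on $[0,k]$, and hence on $\mathbb R$. So every entry of $F$ has degree at most $k-1$ and vanishes at all roots of $\psi$. It follows that $F=\psi H$ for a constant matrix $H$ of norm one.

The matrix $H$ may depend on the subsequence, but the limiting inner products in (5.3) do not. Therefore

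$$T_\varepsilon(s_\varepsilon)\longrightarrow\big[\psi(i)\psi(j)\big]_{i,j=1}^k\qquad\text{as }\varepsilon\downarrow0. \tag{5.5}$$

*Step 4: Surjectivity.* The vectors $(\psi(1),\dots,\psi(k))$ arising in Step 3 fill a nonempty open subset of $\mathbb R^k$. No nonzero quadratic form vanishes on such a set, so the limits in (5.5) span $\mathbb S^k$. Choose $k(k+1)/2$ polynomials whose limits form a basis. For one sufficiently small $\varepsilon$, the corresponding matrices $T_\varepsilon(s_\varepsilon)$ also form a basis. Take $T:=T_\varepsilon$. ∎

Recall that a *spectrahedron* is the solution set of an affine matrix inequality.

**THEOREM 5.2 (Gram matrices use the fewest variables).** *Let $C$ be a set of polynomials of degree at most $2d$ in $p$ variables, all nonnegative on a fixed nonempty open set. Suppose that $C$ contains the square of every polynomial of degree at most $d$. If $C$ is an affine image of a spectrahedron $S_1$, then*

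$$\dim S_1\ge\frac{N(N+1)}2,\qquad N:=\binom{p+d}{d},$$

*whatever the order of the matrices defining $S_1$. For the cone of sums of squares, the cone $\mathbb S^N_+$ of Gram matrices attains this bound.*

*Proof.* Write $S_1=\{z\mid L_0+L_1z\succeq0\}$, and let $z\mapsto P_0+P_1z$ map $S_1$ onto $C$. The slice

$$S:=\{(z,\theta)\mid\theta\ge0,\ \theta L_0+L_1z\succeq0\}$$

is the closed cone generated by $S_1\times\{1\}$. Its dimension is $\dim S_1+1$.

Apply Lemma 2.2 to the polynomials of degree at most $d$ and the given open set, obtaining a curve $\gamma$. Let $b(t)\in\mathbb R^N$ list the values at $\gamma(t)$ of the monomials of degree at most $d$. The functionals

$$\ell_t(z,\theta):=(\theta P_0+P_1z)(\gamma(t))$$

are nonnegative on $S$. By (S1), choose $s(c)\in S_1\times\{1\}$ over the square of the polynomial with coefficient vector $c$.

Lemma 5.1 gives a linear surjection from $\operatorname{span}S$ onto $\mathbb S^N$. Its kernel contains the nonzero vector $s(0)\in S_0$. Hence $\dim S\ge N(N+1)/2+1$. ∎

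We now return to the notation of section 3.

**THEOREM 5.3 (lower bound for SDP reformulations).** *Let $j\in J$ with $K_j=\mathbb S^k_+$, and let $I'\subset I$ index linearly independent vectors $a_i$. Suppose that there are a semialgebraic curve $w$ in $\mathcal T$ and a Nash curve $b$ in $\mathbb R^k$ with linearly independent components, both defined on an open interval, such that*

$$\langle a_i,w(t)\rangle=0\quad(i\in I'),\qquad A_jw(t)=b(t)b(t)^T.$$

*Then every faithful reformulation satisfies $\nu\ge\operatorname{def}(I',\{j\})$. In particular, if $I'=I$ and $J=\{j\}$, then no faithful reformulation has defect smaller than $\operatorname{def}(\bar x)$.*

*Proof.* Take $S,\mathbb E,P$ from Lemma 3.3, and put $\ell_t(s):=\langle Ps,w(t)\rangle$. These functionals are nonnegative on $S$. Choose $s(c)\in S$ semialgebraically with $Ps(c)=A_j^*(cc^T)$. Then (5.1) holds.

For $i\in I'$, choose $s^i\in S$ with $Ps^i=a_i$. These vectors are linearly independent and belong to $S_0$. By Lemma 5.1, the span of all $s(c)$ and $s^i$ has dimension at least $k(k+1)/2+|I'|$. Its image under $P$ lies in $\mathcal L(I',\{j\})$, and (3.2) gives the assertion. ∎

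The main application is to moment relaxations [16]. Let $M\subset\mathbb R^p$ be a connected Nash manifold, such as $\mathbb R^p$, a sphere of positive dimension, or a rotation group. Let $V$ be a finite-dimensional space of polynomial functions on $M$ with $1\in V$. For a subspace $U\subset V$, write $U^2:=\operatorname{span}\{fg\mid f,g\in U\}$.

The unknown $x$ ranges over the affine space of linear functionals on $V^2$ with $x(1)=1$. The moment constraint is

$$\big[x(fg)\big]_{f,g\text{ in a basis of }V}\succeq0. \tag{5.6}$$

**COROLLARY 5.4 (moment relaxations are least degenerate).** *Let $\bar x$ be any feasible point of* (5.6). *Let $U\subset V$ be the kernel of its moment matrix, and put $k:=\dim U$.*

(i) *The least defect of a faithful reformulation at $\bar x$ is*
$$\frac{k(k+1)}2-\dim U^2, \tag{5.7}$$
*and* (5.6) *attains it.*

(ii) *Suppose that further affine conic constraints, such as localizing constraints, are added to* (5.6). *If they are satisfied by $\bar x$ and by the evaluations at all points of a nonempty open subset of $M$, then every faithful reformulation still has multiplier dimension at least* (5.7).

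*Proof.* The case $k=0$ is trivial. Otherwise, let $f_1,\dots,f_k$ be a basis of $U$. The moment block in (3.1) is $Aw=[w(f_if_j)]$, where $w(1)=0$. Since $\bar x$ vanishes on $U^2$ and $\bar x(1)=1$, we have $1\notin U^2$. The restriction of $w$ to $U^2$ is therefore arbitrary. Thus $\operatorname{rank}A=\dim U^2$, and the defect of this block is (5.7).

By Lemma 2.2, choose a Nash curve $\gamma$ in the given open set, which is $M$ in case (i), such that the functions $b_i:=f_i\circ\gamma$ are linearly independent. Let $w(t)$ be the evaluation at $\gamma(t)$ minus $\bar x$. This is a feasible direction of an affine system, so $w(t)\in\mathcal T$. Moreover, $Aw(t)=b(t)b(t)^T$. Theorem 5.3 with $I'=\emptyset$ proves both assertions. ∎

For example, let $V$ consist of the polynomials of degree at most $d\ge1$ on $\mathbb R^p$, and let $\bar x$ be a point evaluation. Then (5.7) equals

$$\binom N2-\binom{p+2d}{2d}+p+1.$$

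This is $3$ for $p=d=2$, and it grows like $p^4/12$ for $d=2$.

**EXAMPLE 5.5 (a sharp threshold at defect one).** Let $W\in\mathbb S^k$ be indefinite. The system

$$X\succeq0,\qquad\langle W,X\rangle=0$$

has defect one at $X=0$. It has a nondegenerate faithful reformulation there if and only if $\operatorname{rank}W=2$.

Suppose first that $\operatorname{rank}W\ge3$. A connected component of $\{b\mid b^TWb=0,\ Wb\ne0\}$ is a Nash hypersurface. It lies in no hyperplane through the origin, since otherwise the quadratic form would have a linear factor. Lemma 2.2 and Theorem 5.3 give $\nu\ge1$.

If $\operatorname{rank}W=2$, a congruence turns the equation into $X_{12}=0$. By chordal decomposition [1], the feasible set is then a linear image of $\mathbb S^{k-1}_+\times\mathbb S^{k-1}_+$. This is a nondegenerate reformulation.

**REMARK 5.6 (factorized reformulations).** Equality-constrained reformulations, such as those obtained from $X=ZZ^T$, may be faithful only at second order. This means that $v\in\mathcal N$ exactly when some $\mu\in\Lambda(v)$ satisfies

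$$\nabla^2\big(\langle v,\pi\rangle-\langle\mu,\Psi\rangle\big)(\bar u)\succeq0\quad\text{on }\ker\nabla\Psi(\bar u).$$

This is a linear matrix inequality in $(v,\mu)$. The admissible pairs thus still form a slice that projects onto $\mathcal N$. The defect bounds of Theorem 5.3 and Corollary 5.4 hold for these reformulations with the same proofs.

## 6. The cost of nondegeneracy for polyhedra

The degeneracy of a polyhedron can always be removed by listing its generators, so here the question is one of size. The first result applies to nonlinear reformulations. It adapts the algebraic degree method of [11, 13] to keep track of the multiplier dimension.

**THEOREM 6.1 (size versus multiplier dimension).** *Suppose that $\mathcal N$ is polyhedral with $f$ facets. If a faithful reformulation has rank $r$ and multiplier dimension $\nu$, then*

$$f\le r(r+1)^\nu.$$

*Proof.* Assume $f\ge1$, and put $e:=\dim\mathcal N$. In Lemma 3.3, choose linear coordinates $(v,\eta)\in\mathbb R^e\times\mathbb R^\nu$ on $\mathbb E$ so that $P(v,\eta)=v$. Let $h$ be the polynomial (2.2) of the slice $S$.

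For $v\in\operatorname{int}\mathcal N\subset\mathbb R^e$, the strongly concave function

$$\eta\mapsto\log h(v,\eta)-\tfrac12\|\eta\|^2$$

has a unique maximizer $\eta(v)$ in the fiber of $\operatorname{int}S$. It solves the equations

$$\frac{\partial h}{\partial\eta_i}-\eta_ih=0,\qquad i=1,\dots,\nu, \tag{6.1}$$

whose Jacobian in $\eta$ is nonsingular there.

The graph of $\eta(\cdot)$ is connected and consists of smooth points of the complex solution set of (6.1). It therefore lies in one irreducible component $Z$, of dimension $e$, and $h$ does not vanish identically on $Z$. By Bézout's inequality [14], the set $Z\cap\{h=0\}$ has at most $r(r+1)^\nu$ irreducible components, each of dimension $e-1$.

We claim that the projections of these components cover $\operatorname{bd}\mathcal N$. Take $v_0\in\operatorname{bd}\mathcal N$ and a point of $S$ above it. Approach that point by $(v_k,\eta_k)\in\operatorname{int}S$. Conditions (6.1) and (2.3) give

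$$\langle\eta(v_k),\eta(v_k)-\eta_k\rangle\le r,$$

so the sequence $\eta(v_k)$ is bounded. A limit point of $(v_k,\eta(v_k))$ belongs to $Z\cap S$ and lies above $v_0$. It cannot be interior to $S$, so $h$ vanishes there. This proves the claim.

The Zariski closures of the projected components are irreducible and have dimension at most $e-1$. Hence the complexified hyperplane of each facet is one of these closures. ∎

For the cone $\|x\|_\infty\le\tau$ in $\mathbb R^{n+1}$, we have $f=2^n$ at the origin. Theorem 6.1 gives $r+1>2^{n/(\nu+1)}$.

Conversely, for $\nu<n$, split the coordinates into $\nu+1$ nearly equal groups. Represent each group as a nonnegative combination of sign vectors, and use $\nu$ equations to make the total weights of the groups equal. This reformulation has defect $\nu$ and rank at most $(\nu+1)2^{\lceil n/(\nu+1)\rceil}$. Thus polynomial rank forces a defect of order at least $n/\log n$, and this order is attained.

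For affine formulations that are nondegenerate over every vertex, the answer is exact. The proof rests on Minkowski indecomposability, in the spirit of Shephard [23]. The indecomposability of 0/1-polytopes that are not products is, as far as we recall, due to Higashitani, Padrol, and Sanyal. We include the short argument in Step 2 and claim no novelty for it.

**THEOREM 6.2 (nondegenerate formulations of 0/1-polytopes).** *Let $C\subset\mathbb R^n$ be a 0/1-polytope with $N\ge2$ vertices. Assume that no permutation of coordinates makes $C$ a Cartesian product of two polytopes of positive dimension. Suppose that*

$$C=\pi\big(\{u\mid\Psi(u)\in\mathcal K'\}\big),$$

*where $\pi$ and $\Psi$ are affine, and that every vertex $x$ has a nondegenerate feasible preimage $u_x$. Then $\mathcal K'$ has rank at least $N$. The simplex of convex combinations of the vertices attains this bound.*

*Proof. Step 1: Multipliers are piecewise linear.* Put $m(c):=\min_{x\in C}\langle c,x\rangle$. For a vertex $x$, let $\mathcal N_x$ be the full-dimensional cone of vectors $c$ that are minimized at $x$.

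Nondegeneracy implies the Robinson qualification and uniqueness of multipliers. So each $c\in\mathcal N_x$ has a unique multiplier $\mu(c)\in(\mathcal K')^+$ at $u_x$. Since the data are affine,

$$\langle\mu(c),\Psi(u)\rangle=\langle c,\pi(u)\rangle-m(c)\qquad\text{for all }u. \tag{6.2}$$

This identity shows that $\mu(c)$ is also the multiplier over any other optimal vertex. Hence $\mu$ is well defined on $\mathbb R^n$. By uniqueness, it agrees on $\mathcal N_x$ with a linear mapping $M_x$.

*Step 2: All changes of slope agree.* If $x$ and $x'$ are adjacent vertices, then $\mathcal N_x\cap\mathcal N_{x'}$ spans $(x-x')^\perp$. Hence, for some vector $z_{xx'}$,

$$(M_x-M_{x'})c=\langle c,x-x'\rangle\,z_{xx'}.$$

In particular, $M_xe_i$ is unchanged along every edge that preserves $x_i$. The nonempty faces among $C\cap\{x_i=0\}$ and $C\cap\{x_i=1\}$ have connected graphs. Therefore

$$M_xe_i=g_i+x_iz_i$$

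for some vectors $g_i,z_i$. Whenever an edge $xx'$ changes coordinate $i$, we have $z_{xx'}=z_i$.

Suppose that the vectors $z_i$ of the nonconstant coordinates are not all equal. Then the coordinates split into two groups, each containing a nonconstant coordinate, such that every edge changes only one group.

Optimality of a vertex can be tested along its edges. So a vertex that minimizes $(c',c'')$ also minimizes $(c',0)$ and $(0,c'')$, and hence

$$m(c',c'')=m(c',0)+m(0,c'').$$

This makes $C$ the product of its two projections, contrary to the assumption.

Thus the nonconstant coordinates share one vector $z$. Adjusting $g_i$ for the constant coordinates, we obtain a linear mapping $G$ such that

$$\mu(c)=Gc+m(c)z.$$

*Step 3: The valid inequalities form a slice.* The cone

$$D:=\{(c,\gamma)\mid\gamma\le m(c)\}$$

is full-dimensional and has $N$ facets. Since $N\ge2$, we have $m(c)+m(-c)<0$ for some $c$. Hence the graph of $m$ generates $D$ as a convex cone.

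It follows that $Gc+\gamma z\in(\mathcal K')^+$ on $D$. Also, (6.2) extends linearly to

$$\langle Gc+\gamma z,\Psi(u_x)\rangle=\langle c,x\rangle-\gamma$$

for all $(c,\gamma)$ and all vertices $x$. So $Gc+\gamma z\in(\mathcal K')^+$ implies $(c,\gamma)\in D$. Consequently,

$$D=\{(c,\gamma)\mid Gc+\gamma z\in(\mathcal K')^+\}.$$

Thus $D$ is a slice whose rank is at most that of $\mathcal K'$. Its nonzero polynomial (2.2) vanishes on $N$ distinct facet hyperplanes, and so has degree at least $N$.

Finally, the system $u\in\mathbb R^N_+$, $\sum_iu_i=1$ has rank $N$ and is nondegenerate at every feasible point. ∎

For example, for $n\ge3$ the spanning tree polytope of the complete graph on $n$ nodes is not a product, because its matroid is connected. Its nondegenerate affine formulations therefore have least rank exactly $n^{n-2}$, whether they are linear, second-order cone, or semidefinite. The lower bound in [15], for linear formulations, is $2^{n-o(n)}$.

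## 7. Concluding remarks

The nondegeneracy assumption in the theory of full stability and strong regularity cannot in general be met by remodeling. For weighted total variation among SOCPs, and for unconstrained moment relaxations among SDPs, a faithful reformulation cannot lower the defect even by one. For 0/1-polytopes that are not products, affine nondegeneracy costs as much as enumerating the vertices. These models therefore need a stability theory that allows nonunique multipliers, as requested in [17].

The results have definite limits.

- They concern reformulations that are valid for all objectives at the reference point. They do not apply to approximations, or to reductions designed for one known objective. In particular, Corollary 4.2 retains the individual bounds $\tau_j$, and it does not determine the least defect for the epigraph of one fixed sum of norms.
- With localizing constraints, Corollary 5.4 gives a lower bound that we have not shown to be attained.
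- We have no formula for the least defect of an arbitrary conic system. Examples 4.4 and 5.5 show that such a formula must depend both on the cones allowed in the reformulation and on the algebraic structure of the linearized feasible cone.
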